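\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\begin{center}
{\Large\bf Convergence Rates of the Keyboard Design with a Minimax Rate-Optimal Extension to Drug-Combination Trials}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\emph{\textbf{Abstract}}: Pan, Lin and Yuan argued that the single-agent keyboard design converges almost surely to a dose in the target key, and proposed five versions of the design for drug combinations. We replace this limit statement by non-asymptotic bounds for any number of drugs. Let $\Delta$ be the distance from the toxicity probabilities to the ends of the target key. All five versions settle on a target dose after a time with an exponential tail. However, the expected number of patients they treat off target can be exponential in the number of dose levels. For the two recommended versions on a $2\times K$ matrix, its worst case is $\Delta^{-2(K-1)+o(1)}$. We then give a sixth version, which uses the same decision table and differs only in the choice of the drug to be moved. It converges whenever a target dose exists. On a $J\times K$ matrix with $J\le K$, it treats on average at most $5J/\Delta^2+O\{K\Delta^{-1}\log(1/\Delta)\}$ patients off target, whatever the sample size. For $m\ge2$ drugs with $K$ levels each, the bound is of order $K^{m-1}/\Delta^2$, and we show that no design improves on this order.

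\section{Introduction}

A phase I trial looks for a dose whose probability of dose-limiting toxicity (DLT) is near a prescribed rate, and should give other doses to as few patients as possible. Algorithm-based designs such as the 3+3 design \cite{storer} do this with fixed rules. Model-based designs such as the continual reassessment method \cite{crm} refit a dose--toxicity curve after each cohort. Model-assisted designs, among them the Bayesian optimal interval (BOIN) design \cite{boin} and the keyboard design \cite{keyboard}, use a model once, to produce a decision table.

The convergence theory of model-assisted designs is mainly qualitative. Oron, Azriel and Hoff \cite{oron} proved that a single-agent interval design converges almost surely to a dose inside its interval, provided that no other dose lies in the closed interval; they also discussed the cases of several such doses and of none. Pan, Lin and Yuan \cite[Theorem 3]{pan} stated almost sure convergence for the single-agent keyboard design, with an argument that they describe as heuristic. A version for late-onset toxicity appears in \cite{tite}. For drug combinations, convergence has been stated for the BOIN design and for its restriction to a subset of the dose matrix \cite{linyin,chen}. To our knowledge, none of these results bounds the number of patients treated off target.

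Bounds of that kind exist in the bandit literature, where any arm may be used at any time. Aziz, Kaufmann and Riviere \cite{aziz} showed that Thompson sampling assigns a logarithmically growing number of patients to each wrong dose. When any arm above a known level is acceptable, the regret can be bounded in the sample size \cite{michel,feng}. Without noise, searching an ordered array with $m\ge2$ sides of length $K$ takes order $K^{m-1}$ queries \cite{linial}. These results do not cover a trial that must move one level at a time, in the direction dictated by a table.

This paper determines how fast keyboard designs converge. We first prove convergence, with an exponential tail bound, for the five combination algorithms of \cite{pan} and any number of drugs. We next show that all five can be exponentially slow in the number of dose levels. Our main result is that the decision table is not the cause. With a different rule for choosing the drug to be moved, the same table attains the best order possible for any design, including designs that skip doses. The new rule runs single-agent trials along ordered paths through the dose matrix. Reducing a combination trial to one-dimensional subtrials is an idea of Yuan and Yin \cite{yuanyin} and Zhang and Yuan \cite{zhang}. For two drugs our paths are the ``pivotal'' paths used in \cite{pan} to generate simulation scenarios. What is new is the rule for changing paths and its analysis.

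Section \ref{method} describes the existing designs and gives their rates. Section \ref{combination} presents the new design and its optimality, and Section \ref{conclusion} concludes. The proofs are in the Appendix.

\section{The keyboard designs and their rates of convergence}\label{method}
\subsection{The keyboard designs}

Consider $m\ge1$ drugs with $2\le L_1\le\dots\le L_m$ levels. A dose is a vector $x=(x_1,\dots,x_m)$ of levels, and doses are ordered coordinatewise. The toxicity probability $p_x\in[0,1]$ is nondecreasing in $x$. Write
\[
K=L_m,\qquad J=L_{m-1},\qquad R=L_1\cdots L_{m-1},\qquad d=\sum_{i=1}^m(L_i-1),
\]
with $J=R=1$ if $m=1$. For two drugs the doses form a $J\times K$ matrix and $R=J$.

The target key is ${\cal I}_{\rm target}=(a,b)$, with width $w=b-a$ and midpoint $\mu$. The other keys are its translates by multiples of $w$ that fit in $(0,1)$. As in \cite[Lemma A]{pan}, we assume $a-w>0$ and $b+w<1$. A \emph{target dose} is a dose with $p_x\in(a,b)$.

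Cohorts have a fixed size $h$, and the first receives $(1,\dots,1)$. If $y$ of the $n$ patients treated so far at the current dose have had a DLT, its toxicity probability has posterior distribution ${\rm Beta}(y+1,n-y+1)$. The key of largest posterior probability is the strongest key, with ties broken by a fixed rule. The decision is to escalate ($\cE$), retain ($\cR$) or de-escalate ($\cD$) according as the strongest key is below, equal to or above the target key.

After $\cE$ or $\cD$, the next dose is chosen from a set of \emph{candidates}. These are the doses obtained by moving one drug by one level in the indicated direction. If diagonal moves are allowed, several drugs may each move by one level. If there is no candidate, the dose is kept. The algorithms of \cite{pan}, stated there for $m=2$, are as follows.
\begin{itemize}
\item \textbf{key1}, \textbf{key2} and \textbf{key3} choose a candidate that maximizes $\Pr(p_x\in{\cal I}_{\rm target}\mid\text{data at }x)$. They allow diagonal moves never, for de-escalation only, and always, respectively.
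\item \textbf{key4} and \textbf{key5} choose a candidate with probability proportional to the same quantity. They allow diagonal moves never and always, respectively.
\end{itemize}
For $m=1$ all five are the single-agent keyboard design. We study these allocation rules without dose elimination or early stopping. An almost sure statement requires this, since a fixed elimination cutoff removes the only target dose with positive probability.

\subsection{Statistical properties}

Let the trial run indefinitely. Let $M$ be the total number of patients treated at doses that are not target doses; it bounds the corresponding number at every finite sample size. Let $\tau\ge M$ be the least $n$ such that all patients after the $n$th receive one and the same target dose. Convergence means that $\tau<\infty$.

For $0<\Delta\le w/2$, let $\cP_\Delta$ be the set of nondecreasing scenarios that have a target dose and satisfy $|p_x-a|\ge\Delta$ and $|p_x-b|\ge\Delta$ for all $x$. Note that $\Delta<1/6$. The worst-case misallocation of a design is
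\[
\cM(\Delta)=\sup_{p\in\cP_\Delta}\E_p M .
\]
Throughout, $C$ and $c$ are positive constants that may change from line to line and depend only on $a,b,h$ and $m$. In particular they do not depend on $\Delta$, the scenario or the numbers of levels.

\medskip\noindent
\textbf{Theorem 1 (Convergence).} Let $d'=\max(1,d-1)$. For each of key1--key5, every $p\in\cP_\Delta$ and every $z\ge0$,
\[
\Pr\left[\tau>(C/\Delta^2)^{d'}\{z+\log(1/\Delta)\}\right]\le e^{-z}.
\]
Hence the dose assignment converges almost surely to a target dose, and $\cM(\Delta)\le(C/\Delta^2)^{d'}\log(1/\Delta)$.

\medskip
The proof is in Appendix \ref{app1}. The bound is exponential in the number of levels, and for combinations this cannot be avoided.

\medskip\noindent
\textbf{Theorem 2 (Slow convergence).} Let $m=2$, $K\ge3$ and $\Delta\le c$. Put $\sigma=1$ for key1, key2 and key4, and $\sigma=2$ for key3 and key5. Then
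\[
\cM(\Delta)\ge c^K\Delta^{-2\lfloor (K-1)/\sigma\rfloor}\times
\begin{cases}\{\log(1/\Delta)\}^{-C}&\text{for key1--key3},\\ \Delta^{C}&\text{for key4 and key5}.\end{cases}
\]
Together with Theorem 1, this gives $\cM(\Delta)=\Delta^{-2(K-1)+o(1)}$ as $\Delta\to0$ for key1 and key2 on a $2\times K$ matrix.

\medskip
The proof is in Appendix \ref{app2}. In the scenario used there, the target dose is at the end of a row of nontoxic doses, and the next row is slightly too toxic. A nontoxic dose loses posterior support in a few patients, whereas its slightly toxic competitor needs order $\Delta^{-2}$ patients to lose as much. Each step along the row is therefore paid for by many steps back, and these costs multiply. A related slowdown is known for graph searches that always move to the least visited neighbour \cite{koenig}.

\section{A rate-optimal drug-combination keyboard design}\label{combination}
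\subsection{The sweeping design}

For each of the $R$ vectors $u=(u_1,\dots,u_{m-1})$ of levels of the first $m-1$ drugs, define a \emph{pivotal path} as follows. Start at $(1,\dots,1)$ and move one level at a time. Raise drug 1 to $u_1$, then drug 2 to $u_2$, and so on to drug $m-1$. Then raise drugs $m,m-1,\dots,1$, in this order, to their top levels. Denote the doses met by $P_u(1)<\dots<P_u(d+1)$, and call $k$ the \emph{position} of $P_u(k)$. Every dose lies on a pivotal path. For two drugs, $P_j$ runs through $(1,1)\to(j,1)\to(j,K)\to(J,K)$.

Suppose that $u'$ is obtained from $u$ by raising $u_i$ by one. The steps of $P_{u'}$ are those of $P_u$, except that one step of drug $i$ is taken just before, instead of just after, all the steps of drugs $i+1,\dots,m$. Therefore
\begin{equation}\label{switch}
P_{u'}(k+1)\text{ is obtained from }P_u(k)\text{ by raising one drug by one level},\qquad 1\le k\le d.
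\end{equation}
List the vectors $u$ in serpentine order. That is, consecutive vectors differ by one level of one drug, and the list consists of $R/J$ blocks in each of which only $u_{m-1}$ changes, monotonically.

\medskip\noindent
\textbf{Algorithm 6}: Sweeping escalation/de-escalation (\textbf{key6})
\begin{itemize}
\item[Step 1.] Divide the trial into sweeps $s=1,2,\dots$. A sweep has $R$ stages, one on each pivotal path. Odd sweeps go through the list forward and even sweeps backward. A stage is \emph{descending} if the next stage has a smaller vector $u$, and \emph{ascending} otherwise. The trial starts at position 1.
\item[Step 2.] After each cohort, apply the keyboard rule to all the data at the current dose. Increase the position by one after $\cE$ and decrease it by one after $\cD$. Keep it after $\cR$, or if it would leave $\{1,\dots,d+1\}$.
\item[Step 3.] Let $k_0$ be the position at which the current stage began. An ascending stage of sweep $s$ ends as soon as some position $k$ has produced $2^s+|k-k_0|$ decisions $\cE$ during the stage. A descending stage ends in the same way, with $\cD$ in place of $\cE$. The next stage begins on its own path, at the position given by Step 2.
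\end{itemize}

By \eqref{switch}, every move of key6, including a change of path, goes to one of the candidates of key1. The decision table is always obeyed and no dose is skipped. Apart from the decision table, the algorithm needs only counts of past decisions. It uses neither $\Delta$ nor the sample size.

\subsection{Statistical properties}

\noindent
\textbf{Theorem 3 (Fast convergence).} Consider key6 with any $m\ge1$.
\begin{itemize}
\item[(i)] In every nondecreasing scenario that has a target dose, the dose assignment converges almost surely to a target dose.
\item[(ii)] For every $0<\Delta\le w/2$,
\[
\cM(\Delta)\le\frac{5R}{\Delta^2}+C\,\frac{RK}{J}\,\frac{\log(1/\Delta)}{\Delta}.
\]
\end{itemize}

The proof is in Appendix \ref{app3}. For $m=1$, key6 is the single-agent keyboard design, so part (i) contains Theorem 3 of \cite{pan}. It allows several target doses, and doses at the ends of the key. For two drugs, the leading term in (ii) involves only the shorter side of the matrix. On the $2\times4$ matrix simulated in \cite{pan}, for instance, $\cM(\Delta)$ falls from $\Delta^{-6+o(1)}$ under key1 and key2 to at most $\{10+o(1)\}\Delta^{-2}$.

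\medskip\noindent
\textbf{Theorem 4 (Optimality).} Let $m\ge2$ and $v=\min\{a(1-a),b(1-b)\}$. Let $W$ be the largest number of pairwise incomparable doses, so that $W\ge R/m$, and $W=J$ for two drugs. Every design, even one that is randomized, skips doses and knows $\Delta$, satisfies
\[
\cM(\Delta)\ge\frac{vW}{128\,\Delta^2}.
\]
Consequently, if $K/J\le1/\{\Delta\log(1/\Delta)\}$, the smallest possible value of $\cM(\Delta)$ lies between $cR/\Delta^2$ and $CR/\Delta^2$, and key6 attains this order.

\medskip
The proof is in Appendix \ref{app4}. The condition on $K/J$ holds for every $\Delta$ when $K\le3J$, and for every dose array when $\Delta$ is small enough.

\section{Conclusion}\label{conclusion}

The five existing keyboard combination designs converge, but choosing the neighbour of largest posterior probability, or randomizing in proportion to it, can be exponentially slow. Sweeping through the pivotal paths removes this cost and attains the minimax order with the same decision table.

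These are worst-case results. We have not optimized the constants or run simulations, and we do not claim that key6 is better in typical scenarios with a few dozen patients. A trial that uses it would still need an overdose control rule. The exact exponent for the existing algorithms outside the case settled by Theorem 2 remains open, as does the need for the second term of Theorem 3(ii) when $K$ is much larger than $J$.

\appendix
\section*{Appendix}
\section{Lemma A: Decisions at a single dose}

Attach to each dose $x$ an infinite sequence of Bernoulli$(p_x)$ outcomes, all independent, which the trial reads in order. Let $Y_x(n)$ be the sum of the first $n$, and put $\hat p_x(n)=Y_x(n)/n$. The decision at $x$ after $n\in\{h,2h,\dots\}$ patients depends on this sequence only. We use Hoeffding's inequality \cite{hoeffding} in the form
\[
\Pr\Big[\max_{j\le n}\{Y_x(j)-jp_x\}\ge r\Big]\le e^{-2r^2/n},\qquad r>0,
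\]
and likewise for the lower tail.

The \emph{score} of a dose with data $(n,y)$ is $Q(n,y)=-\log\Pr(p_x\in{\cal I}_{\rm target}\mid n,y)$; an untried dose has score $-\log w$. A dose is \emph{lower} if $p_x\le\mu$ and \emph{upper} otherwise. A \emph{signal} is a decision $\cE$ or $\cD$. A signal is an \emph{error} if it is $\cD$ at a lower dose or $\cE$ at an upper dose, and is \emph{correct} otherwise. Let $\xi_x$ be the number of errors along the whole sequence of $x$, whether or not the trial reads it. The $\xi_x$ are independent.

\medskip\noindent
\textbf{Lemma A.} There are constants $\kappa,q>0$ such that the following hold for $n\ge1$.
\begin{itemize}
\item[(i)] The decision is $\cE$ if $y\le na-\kappa$ or $y=0$, and is not $\cE$ if $y\ge na+\kappa$. It is $\cD$ if $y\ge nb+\kappa$ or $y=n$, and is not $\cD$ if $y\le nb-\kappa$.
\item[(ii)] If $\delta$ is the distance from $y/n$ to $[a,b]$, then $2n\delta^2-\log(n+1)\le Q(n,y)\le C(1+n\delta^2)$. Also $Q(n,0)\ge a(n+1)$.
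\item[(iii)] Let $0<\eta<1$. Along the sequence of $x$, count the decisions that are $\cE$ when $p_x\ge a+\eta$; or not $\cE$ when $p_x\le a-\eta$; or $\cD$ when $p_x\le b-\eta$; or not $\cD$ when $p_x\ge b+\eta$. In each case, $h$ times the expected count is at most $1/(2\eta^2)+C/\eta$.
\item[(iv)] For every dose, $\E e^{c\xi_x}\le C$ and $\Pr(\xi_x=0)\ge q$.
\end{itemize}

\begin{proof}
(i) The posterior density $f$ is strictly monotone if $y=0$ or $y=n$, which settles these cases. In general $f$ is log-concave, so $f(\theta+w)/f(\theta)$ is nonincreasing. The ratio of the probability of a key to that of the preceding key is a weighted average of this function over the preceding key. It is therefore nonincreasing from left to right. Let $\pi_0$ and $\pi_-$ be the probabilities of the target key and of its left neighbour. Then the decision is $\cE$ if $\pi_->\pi_0$, and is not $\cE$ if $\pi_-<\pi_0$.

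The posterior distribution function is $F(\theta)=\Pr\{{\rm Bin}(n+1,\theta)>y\}$, and
\[
\pi_--\pi_0=\{2F(a)-1\}+\{1-F(b)\}-F(a-w).
\]
If $|y-na|\le3$, the last two terms are $O(e^{-cn})$. A binomial distribution has a median between the floor and the ceiling of its mean \cite{kaas}. By Stirling's formula, the atoms of ${\rm Bin}(n+1,a)$ within distance 3 of $na$ are at least $c/\sqrt n$ for large $n$. Hence $2F(a)-1\ge c/\sqrt n$ at $y=\lfloor na\rfloor-2$, and $2F(a)-1\le-c/\sqrt n$ at $y=\lceil na\rceil+2$. Raising $y$ by one multiplies $f$ by an increasing function, so $\pi_0/\pi_-$ increases with $y$. The claims about $\cE$ thus hold with $\kappa=3$ for $n$ at least some $n_*$. With $\kappa=\max(3,n_*)$ they are vacuous for smaller $n$. The claims about $\cD$ are symmetric.

(ii) Let $g(\theta)=\exp\{-n\,{\rm kl}(y/n,\theta)\}$, where kl is the Bernoulli Kullback--Leibler divergence. Recall that
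\begin{equation}\label{kl}
2(p-\theta)^2\le{\rm kl}(p,\theta)\le\frac{(p-\theta)^2}{\theta(1-\theta)}.
\end{equation}
Since $f\le(n+1)g$, the lower bound follows. Next, $f=g/\int_0^1g$ and $\int_0^1g\le\sqrt{\pi/(2n)}$. The target key contains an interval of length $w/\sqrt n$ on which $|\theta-y/n|\le\delta+w/\sqrt n$. There $g\ge\exp\{-C(1+n\delta^2)\}$, which gives the upper bound. For $y=0$, the target key has probability at most $(1-a)^{n+1}$.

(iii) By (i) and Hoeffding's inequality, the decision after $n$ patients is of the kind counted with probability at most
\begin{equation}\label{wrong}
\exp\{-2(n\eta-\kappa)_+^2/n\}\le\exp(4\kappa\eta-2n\eta^2).
\end{equation}
Summing over $n=h,2h,\dots$ and multiplying by $h$ gives at most $e^{4\kappa\eta}/(2\eta^2)$.

(iv) If $\xi_x\ge j$, an error occurs after some $n\ge jh$ patients. So \eqref{wrong} with $\eta=w/2$ gives $\Pr(\xi_x\ge j)\le Ce^{-cj}$, and the first claim follows. Let $x$ be upper. Its first $n_1$ outcomes are all DLTs with probability at least $\mu^{n_1}$, and then they cause no error. From there, $Y_x(n)-na$ starts at $n_1(1-a)$ and has drift at least $w/2$. If $n_1$ is a large constant, Hoeffding's inequality and a union bound show that it stays above $\kappa$ forever with probability at least $1/2$. By (i), $\xi_x=0$ in that case. Lower doses are symmetric.
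\end{proof}

\section{Proof of Theorem 1 - Convergence}\label{app1}
\begin{proof}
Let $N=RK$ be the number of doses and put $s=z+\log(2^{m+1}N/\Delta)$. Consider the following two properties of a dose $x$.
\begin{itemize}
\item[(G1)] $n\{\hat p_x(n)-p_x\}^2\le s+\log(n+1)$ for all $n\ge1$.
\item[(G2)] Whenever the trial leaves $x$ with $n$ patients treated there, the score of the chosen candidate exceeds the smallest candidate score by at most $s+2\log(n+1)$.
\end{itemize}
By Hoeffding's inequality, (G1) fails with probability at most $2e^{-2s}$. For key1--key3, the excess in (G2) is zero. For key4 and key5, a candidate with excess $r$ is chosen with probability at most $e^{-r}$. So (G2) fails with probability at most $2^me^{-s}$, even conditionally on all the outcome sequences. Both properties thus hold at all doses with probability at least $1-e^{-z}$, and we work on this event.

Choose $n_0=Cs/\Delta^2$ so that $s+\log(n+1)\le n\Delta^2/4$ and $\kappa\le n\Delta/2$ for all $n\ge n_0$. Then $|\hat p_x(n)-p_x|\le\Delta/2$ for $n\ge n_0$, and Lemma A gives the following.
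\begin{itemize}
\item A target dose with at least $n_0$ patients is retained forever. Its score is at most $Cs$ at all times.
\item An off-target dose with $n\ge n_0$ patients gives $\cE$ if $p_x<a$ and $\cD$ if $p_x>b$. Its score is at least $n\Delta^2/4$.
\end{itemize}

Fix a target dose $t$, and let $N_x$ be the total number of patients treated at $x$. We show by induction that
\begin{equation}\label{induct}
N_x\le(C_1/\Delta^2)^r s\quad\text{for every off-target $x$ at $\ell_1$ distance $r$ from $t$},
\end{equation}
with a suitable constant $C_1$. Suppose $p_x<a$; the other case is symmetric. Monotonicity rules out $t\le x$, so $t_i>x_i$ for some $i$. Raising drug $i$ gives an escalation candidate $x^+$ at distance $r-1$ from $t$. If $x^+$ is a target dose, its score is at most $Cs$. Otherwise its score is at most $C(1+N_{x^+})$. In both cases it never exceeds $B=C(C_1/\Delta^2)^{r-1}s$.

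Suppose that $x$ has at some time received $n$ patients. At least $(n-n_0)/h$ of its cohorts are followed by an escalation. By (G2) and the two facts above, the candidate chosen at such an escalation has had at most
\[
n_0+4\{B+s+2\log(n+1)\}/\Delta^2
\]
patients. It then receives $h$ more, and there are fewer than $2^m$ candidates. Hence $n\le C\{B+s+\log(n+1)\}/\Delta^2$. Since $s\ge\log(1/\Delta)$, this implies $n\le C(B+s)/\Delta^2$, which proves \eqref{induct} if $C_1$ is large.

In particular some target dose reaches $n_0$ patients, so $\tau<\infty$. Each target dose receives at most $n_0$ of the first $\tau$ patients. At most one dose is at distance greater than $d'$ from $t$. If it is off target, then once it has $n_0$ patients each of its cohorts is followed by a cohort at another dose. Therefore $\tau\le CN(C_1/\Delta^2)^{d'}s$. As $N\le2^d\le4^{d'}$, the factors involving $N$ can be absorbed in $C^{d'}$. Integrating the tail bound gives the bound on $\cM(\Delta)$.
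\end{proof}

\section{Proof of Theorem 2 - Slow convergence}\label{app2}
\begin{proof}
Take the scenario
\[
p_{1k}=0\quad(k<K),\qquad p_{1K}=\mu,\qquad p_{jk}=b+\Delta\quad(j\ge2),
\]
which belongs to $\cP_\Delta$. In this proof write $x_k=(1,k)$ and $x_k'=(2,k)$. Let $\ell=\log K+\log\log(1/\Delta)$ for key1--key3, and $\ell=\log K+\log(1/\Delta)$ for key4 and key5. Let $j_1=\lceil8C_2\ell\rceil$, where the constant $C_2$ is determined in \eqref{ladder} and does not depend on $j_1$.

\emph{Step 1: an event of sufficient probability.} Consider the event that
\begin{itemize}
\item[(a)] the first $j_1$ cohorts at $x_K$ have no DLT;
\item[(b)] every $x=x_k'$ has $\xi_x=0$ and $n\{\hat p_x(n)-p_x\}^2\le C_0\log\log(n+15)$ for all $n\ge1$;
\item[(c)] property (G2) holds, with $s=\log(16K)$, at all the doses $x_k$ and $x_k'$.
\end{itemize}
Apply Hoeffding's inequality on the ranges $2^i\le n<2^{i+1}$. The inequality in (b) fails at a given dose with probability at most $\sum_{i\ge0}2\{\log(2^i+15)\}^{-C_0}$, which is below $q/2$ for a large constant $C_0$. Given the outcome sequences, (c) has probability at least $1/2$. So the event has probability at least
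\begin{equation}\label{prob}
\tfrac12(1-\mu)^{hj_1}(q/2)^K\ge c^Ke^{-C\ell}.
\end{equation}

We work on this event and stop the trial when $x_K$ is assigned its $j_1$th cohort. This happens almost surely, by Theorem 1. Until then, every cohort in the first row is followed by an escalation, and no cohort in the second row is. The trial thus stays in these two rows. Let $e(x)$ be the number of entries into $x$, counting the start as an entry into $x_1$.

Since $\log\log(n+15)\le C\ell+\log(1+n\Delta^2)$, (b) and Lemma A(i) show that $x_k'$ always gives $\cD$ once it has $C\ell/\Delta^2$ patients. Using Lemma A(ii) as well, we find that at all times
\begin{equation}\label{row2}
x_k'\text{ has at most }C\{\ell/\Delta^2+e(x_k')\}\text{ patients and score at most }C\{\ell+\Delta^2e(x_k')\}.
\end{equation}

\emph{Step 2: counting entries.} If $\sigma=1$, let $A_k$ be the number of entries into $x_k$ that do not come from $x_{k+1}'$. If $\sigma=2$, let $A_k=e(x_k)$. Put $T_k=\sum_{i\ge k}A_i$, with $A_k=T_k=0$ for $k>K$. Then $T_K=j_1$. We claim that
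\begin{equation}\label{flow}
e(x_i),\ e(x_i')\le T_{i+1-\sigma},\qquad \sigma\le i\le K.
\end{equation}
If $\sigma=1$, the only move from column $i$ to column $i+1$ is $x_i\to x_{i+1}$. So there are at most $A_{i+1}$ moves from $x_{i+1}'$ to column $i$. Since $x_i'$ is entered only from $x_i$ or $x_{i+1}'$, both counts are at most $A_i+A_{i+1}$. If $\sigma=2$, note that within the second row the trial moves only to the left. Each stay in that row enters $x_i'$ at most once, and only if it began with an escalation from some $x_{i'}$ with $i'\ge i-1$. This proves \eqref{flow}.

\emph{Step 3: comparing scores.} Let $\sigma<k\le K$ and $A_k\ge1$, and consider the last entry counted by $A_k$. At that time $x_k$ has had at least $A_k-1$ cohorts and no DLT, so its score is at least $aA_k$. The move comes from $x_{k-1}$, from $x_k'$ or, if $\sigma=2$, from $x_{k+1}'$. In the first two cases $x_{k-1}'$ is also a candidate, and in the third $x_k'$ is. By \eqref{row2} and \eqref{flow}, this candidate has score at most $C(\ell+\Delta^2T_{k-\sigma})$.

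For key1--key3, the score of $x_k$ is no larger. For key4 and key5, the dose being left has $n\le C(\ell/\Delta^2+T_{k-\sigma})$ patients. As $\log(n+1)\le2\log(1/\Delta)+\Delta^2(n+1)$, the excess allowed by (c) is again at most $C(\ell+\Delta^2T_{k-\sigma})$. In all cases, therefore,
\begin{equation}\label{ladder}
A_k\le C_2(\ell+\Delta^2T_{k-\sigma}),\qquad\sigma<k\le K.
\end{equation}

\emph{Step 4: iteration.} Assume $16C_2\Delta^2\le1$. By \eqref{ladder} and $T_k\ge j_1\ge8C_2\ell$,
\[
T_k-T_{k+\sigma}\le2C_2(\ell+\Delta^2T_{k-\sigma})\le T_k/4+2C_2\Delta^2T_{k-\sigma}.
\]
So $T_{k+\sigma}\le T_k/2$ implies $T_{k-\sigma}\ge T_k/(8C_2\Delta^2)\ge2T_k$. Start at $k=K$ and apply this $\rho=\lfloor(K-1)/\sigma\rfloor\ge1$ times. We obtain
\[
M\ge T_1-T_K\ge\tfrac12(8C_2\Delta^2)^{-\rho}.
\]
Multiplying by \eqref{prob} and using $K^{-C}\ge c^K$ proves the lower bound. On a $2\times K$ matrix $d'=K-1$, so Theorem 1 gives the matching exponent for key1 and key2.
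\end{proof}

\section{Proof of Theorem 3 - Fast convergence}\label{app3}
\begin{proof}
If some target dose is lower, let $t$ be maximal among the lower target doses. Otherwise let $t$ be minimal among the target doses. In both cases every dose $x<t$ is lower and every dose $x>t$ is upper. Let $\nu$ be the number of signals along the whole sequence of $t$. By Lemma A(iii), $\E\nu<\infty$. Since $p_t$ is at least $w/2$ from one end of the key,
\begin{equation}\label{nu}
h\,\E\nu\le1/(2\Delta^2)+C/\Delta\qquad\text{for }p\in\cP_\Delta.
\end{equation}

Let $\lambda(u)$ be the number of lower doses on $P_u$. The \emph{contour} of $P_u$ consists of those of the positions $\lambda(u)$ and $\lambda(u)+1$ that exist. On any path through $t$, the dose $t$ is on the contour. If a contour has only one position, then the bottom dose is upper or the top dose is lower, and that dose is $t$. Let $S$ be the number of sweeps that begin. Put $V=RK/J$, so that $V\ge R$ and $(R/J)(d+1)\le mV$.

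\emph{Step 1: the number of sweeps.} Suppose that an ascending stage of sweep $s$ on $P_u$ begins at position $k_0$ and ends at position $k$, and let $r=2^s+|k-k_0|$. During the stage, position $k$ has given $\cE$ exactly $r$ times. Position $k+1$, if it exists, has given $\cD$ at least $r-1$ times, because the trial had to return to $k$. Call the stage \emph{faulty} if one of these two positions made at least $r-1$ errors during the stage. If it is not faulty, then position $k$ is lower and position $k+1$, if it exists, is upper. So $k=\lambda(u)$.

Define faulty descending stages symmetrically. A completed descending stage that is not faulty ends at $\lambda(u)+1$. Thus a completed stage that is not faulty has two properties. The next stage begins at a nonrandom position. And if its path contains $t$, then $2^s\le\nu+1$.

Fix a path through $t$. Let $F_s$ be the event that the stage of sweep $s$ on this path is completed and faulty. On $F_s$, take the maximal run of consecutive faulty stages that ends with this one. Let $n$ be its length, $s_1,\dots,s_n$ the sweeps of its stages, and $\delta_1,\dots,\delta_n$ their displacements $k-k_0$. Given $n$, the paths, the sweeps and the starting position of the run are nonrandom. Given also the $\delta_i$, so are all the ending positions. There are then at most $2^n$ choices for the doses responsible for the faults. For the actual choice, the sum of $\xi_x$ over the distinct doses chosen is at least $\sum_i(2^{s_i}+|\delta_i|-1)$. By Lemma A(iv), independence and Markov's inequality,
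\[
\Pr(F_s)\le\sum_{n}\ \sum_{\delta\in\mathbb Z^n}C^n\exp\Big\{-c\sum_{i=1}^n(2^{s_i}+|\delta_i|)\Big\}
\le\sum_{n}C^n\exp\Big(-c\sum_{i=1}^n2^{s_i}\Big).
\]
Either the run lies in sweeps $s-1$ and $s$, or it contains all $R$ stages of sweep $s-1$ and has $n\le Rs$. In both cases $\sum_i2^{s_i}\ge n2^{s-1}/s$. Hence $\Pr(F_s)\le C\exp(-c2^s/s)$ once $s$ exceeds a constant, and $\sum_s2^s\Pr(F_s)\le C$.

If sweep $s$ is completed, then $2^s\le\nu+1$ or $F_s$ occurs. Therefore $S<\infty$ almost surely, $2^{S-1}\le\nu+1+\sum_s2^s1\{F_s\}$, and
\begin{equation}\label{sweeps}
\E\,2^{S-1}\le\E\nu+C.
\end{equation}

\emph{Step 2: proof of (i).} Almost surely there is a last stage. It has finitely many decisions $\cE$ or finitely many decisions $\cD$. So the position changes finitely often, and the trial eventually stays at one dose $x$. Almost surely, every dose with $p_x\le a$ has $Y_x(n)-na\le-\kappa$ for infinitely many multiples $n$ of $h$. Indeed, this random walk has negative drift, or has zero drift and is nondegenerate. Such a dose gives $\cE$ infinitely often, so the trial can stay there only if it is the top dose. But the top dose has toxicity probability at least $p_t>a$. In the same way $p_x\ge b$ is impossible. This proves (i).

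From now on let $p\in\cP_\Delta$. By \eqref{nu}, \eqref{sweeps} and Jensen's inequality, $\E S\le C\log(1/\Delta)$.

\emph{Step 3: distance from the contour.} At position $k$ of $P_u$, let $\Phi=|k-\lambda(u)-\frac12|-\frac12$ be the distance from the contour. Number the stages $j=1,2,\dots$; there are at most $RS$ of them. Let $\Phi_j$ and $\Phi_j'$ be the values of $\Phi$ at the first and last cohorts of stage $j$. For the last stage, $\Phi_j'$ is the limiting value.

By \eqref{switch} and monotonicity, $\lambda(u')\le\lambda(u)+1$ when $u'$ is one level above $u$. Also $0\le\lambda\le d+1$. So the total variation of $\lambda$ over one block of the list is at most $2J+d+1$, and the step to the next block adds at most $d+1$. The total variation over a sweep is thus at most $CV$. Since $\Phi_{j+1}-\Phi_j'$ is at most one plus the absolute change in $\lambda$, and $\Phi_1\le d$,
\begin{equation}\label{travel}
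\sum_j(\Phi_j-\Phi_j')\le CVS.
\end{equation}

Let $X$ be the number of errors made in the trial, and $G$ the number of signals given off the contour of the current path. Consider a signal that does not end its stage. If it is correct and off the contour, it lowers $\Phi$ by one. If it is correct and on the contour, it leaves $\Phi=0$. If it is an error, it raises $\Phi$ by at most one. Hence
\begin{equation}\label{G}
G\le\sum_j(\Phi_j-\Phi_j')+RS+2X\le CVS+2X.
\end{equation}

\emph{Step 4: the number of doses tried.} Let $T$ be the number of distinct doses tried; it is at most $RK$. For any set $I$ of doses, the event that some dose of $I$ is tried is determined by the outcome sequences outside $I$. It is therefore independent of $(\xi_x)_{x\in I}$. Call $x$ \emph{clean} if $\xi_x=0$, and let $T_0$ be the number of clean doses tried. Taking $I=\{x\}$ and using Lemma A(iv), we get
\begin{equation}\label{wald}
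\E X\le C\,\E T,\qquad q\,\E T\le\E T_0.
\end{equation}

We claim that for each stage $j$ there is an integer $O_j\ge0$ with two properties. The stage visits at most $\Phi_j-\Phi_j'+O_j+3$ clean doses. And there are $O_j$ consecutive doses of its path, each of which makes an error during the stage.

Let the first and last positions of the stage be $k_0$ and $k_1$. Suppose $k_0\le\lambda$; the other case is symmetric. After visiting a clean lower dose the stage never goes below it, and after visiting a clean upper dose it never goes above it. So it visits at most one clean upper dose and at most one clean dose below $k_0$. All other clean doses that it visits have positions in $[k_0,\min(k_1,\lambda)]$. There are three cases.
\begin{itemize}
\item If $k_0\le k_1\le\lambda$, there are $\Phi_j-\Phi_j'+1$ such positions. Take $O_j=0$.
\item If $k_1<k_0$, there are none, and each of the lower positions $k_1+1,\dots,k_0$ has given $\cD$. Take $O_j=k_0-k_1=\Phi_j'-\Phi_j$.
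\item If $k_1>\lambda$, there are $\Phi_j+1$, and each of the upper positions $\lambda+1,\dots,k_1-1$ has given $\cE$. Take $O_j=\Phi_j'$.
\end{itemize}
This proves the claim.

Fix an integer $l$, and call a set of $l$ consecutive doses of a pivotal path a \emph{window}. Then $O_j$ is at most $l$ plus the number of windows all of whose doses make an error in stage $j$. A window $I$ is counted in at most $\min_{x\in I}\xi_x$ stages, and only if one of its doses is tried. With \eqref{travel}, this gives
\[
T_0\le CVS+(l+3)RS+\sum_I1\{\text{some dose of $I$ is tried}\}\min_{x\in I}\xi_x.
\]
In each term of the sum the two factors are independent, and $\E\min_{x\in I}\xi_x\le C(1-q)^{l-1}$. A window through a given dose is determined by the place of that dose in it and by the number of its steps in each of the $2m-1$ legs of a pivotal path. So a dose lies in at most $l^{2m}$ windows, and $\sum_I\Pr(\text{some dose of $I$ is tried})\le l^{2m}\E T$. By \eqref{wald},
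\[
q\,\E T\le(C+l+3)V\,\E S+Cl^{2m}(1-q)^{l-1}\E T.
\]
Choose the constant $l$ so that the last coefficient is at most $q/2$. Then \eqref{G} and \eqref{wald} give
\begin{equation}\label{small}
\E T+\E X+\E G\le CV\,\E S\le CV\log(1/\Delta).
\end{equation}

\emph{Step 5: proof of (ii).} Every off-target cohort is followed by a signal or by $\cR$. We count three kinds of cohorts.

\emph{Cohorts followed by a signal.} Errors and signals off the current contour number at most $X+G$. A contour with one position consists of $t$, so we need only add the correct signals on contours with two positions. In an ascending stage $j$ of sweep $s$, position $\lambda$ gives $\cE$ at most $2^s+\Phi_j+1$ times. Between two decisions $\cD$ at $\lambda+1$ there is a decision $\cE$ at $\lambda$ that does not end the stage. So the same bound holds for decisions $\cD$ at $\lambda+1$. Descending stages are symmetric. A stage that reaches the contour has first given at least $\Phi_j$ signals off it. The number of signals at off-target doses is therefore at most
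\[
X+G+2\Big(R\sum_{s\le S}2^s+G+RS\Big)\le8R\,2^{S-1}+X+3G+2RS.
\]
By \eqref{nu}, \eqref{sweeps} and \eqref{small}, these cohorts contain on average at most $4R/\Delta^2+CR/\Delta+CV\log(1/\Delta)$ patients.

\emph{Cohorts followed by $\cR$ at a dose on some contour.} At most $2R$ doses lie on the contour of some path, and they are nonrandom. By Lemma A(iii), the off-target ones contribute on average at most $R/\Delta^2+CR/\Delta$ patients.

\emph{Cohorts at a dose on no contour.} Let $x$ be such a dose, with $p_x\le a-\Delta$; the case $p_x\ge b+\Delta$ is symmetric. Cut its outcome sequence into episodes, ending one at each decision $\cE$. By Lemma A(i), $Y_x(n)-na<\kappa$ at the start of an episode, and the episode ends at the latest when a cohort brings this quantity to $-\kappa$ or below. The drift is at most $-\Delta$ per patient. By Wald's identity, the conditional expected length of an episode, given the earlier ones, is at most $(2\kappa+h)/\Delta$.

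Whether the trial begins an episode is determined by the earlier episodes and the sequences of the other doses. The number of episodes begun is at most $1\{x\text{ is tried}\}$ plus the number of signals at $x$, and all these signals are counted in $G$. Summing over $x$, such doses receive on average at most
\[
(2\kappa+h)\Delta^{-1}(\E T+\E G)\le CV\Delta^{-1}\log(1/\Delta)
\]
patients. Adding the three contributions proves (ii).
\end{proof}

\section{Proof of Theorem 4 - Optimality}\label{app4}
\begin{proof}
Doses with the same sum of levels are incomparable, and this sum takes $d+1\le mK$ values. Hence $W\ge R/m$. For two drugs, an antidiagonal shows $W\ge J$, and the partition into rows shows $W\le J$. In all cases $W\ge2$.

The rest is the averaging argument of Auer et al.\ \cite{auer}, applied to pairwise incomparable doses $t_1,\dots,t_W$. In scenario 0, let $p_x=a-\Delta$ if $x\le t_i$ for some $i$, and $p_x=b+\Delta$ otherwise. Scenario $i$ differs from it only in that $p_{t_i}=a+\Delta$. Every dose above $t_i$ has probability $b+\Delta$, so scenario $i$ belongs to $\cP_\Delta$. Its only target dose is $t_i$. By \eqref{kl}, ${\rm kl}(a-\Delta,a+\Delta)\le\gamma:=4\Delta^2/v$.

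Let $n=\lfloor W/(8\gamma)\rfloor+1$. Let $N_i$ and $N_i'$ be the numbers of patients assigned to $t_i$ among the first $n$ and the first $n-1$. Both are determined by the first $n-1$ outcomes and the randomization of the design. By the chain rule, the divergence between the laws of these variables under scenarios 0 and $i$ is at most $\gamma\,\E_0N_i'$. Pinsker's inequality gives $\E_iN_i\le\E_0N_i+n(\gamma\,\E_0N_i'/2)^{1/2}$. Averaging over $i$ and using concavity,
\[
\frac1W\sum_{i=1}^W\E_iN_i\le\frac nW+n\sqrt{\frac{\gamma(n-1)}{2W}}\le\frac{3n}4.
\]
So for some $i$ we have $\E_iM\ge n/4\ge W/(32\gamma)=vW/(128\Delta^2)$. If $K/J\le1/\{\Delta\log(1/\Delta)\}$, the bound of Theorem 3(ii) is at most $CR/\Delta^2$, which gives the last assertion.
\end{proof}

\end{document}
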